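# Tight Bounds on the Efficiency-Loss of Myopic Schedules for Non-Preemptive Jobs with Decaying Value

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-preemptive scheduling of $J$ jobs on $N$ identical processors. All jobs are present at time zero, their service times $\sigma_j$ are independent with known distributions, and their rewards decay over time. A policy is *myopic* if it sees the expected reward for starting each job now, but not the reward for starting it later. Chan and Bambos showed that the greedy policy, which is myopic, is within a factor $2+\Delta$ of optimal, where $\Delta=E[\max_j\sigma_j]/\min_jE[\sigma_j]$.

We determine, up to constant factors, the best guarantee that any randomized myopic policy can have. For arbitrary service distributions it is $\Theta(\sqrt\Delta)$, for every $N$. For geometric or deterministic service times it is $\Theta(\log\log\Delta)$, for every fixed $N$, and the upper bound holds whenever the coefficients of variation are at most one. In terms of the number of jobs it is $\Theta(\log J)$ when $J\ge N^2$, even if service times depend on the processor. All guarantees are relative to the optimal adaptive policy that knows the reward functions in advance.

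## 1 Introduction

Consider $J$ jobs waiting for service by $N$ processors. The time needed by a job is random, and a job that has started cannot be interrupted. Completing job $j$ at time $t$ earns a reward $w_j(t)$ that is non-increasing in $t$. The scheduler wants to maximize the expected total reward.

Chan and Bambos [1] introduced this model and analyzed the greedy policy, which starts the job with the largest expected reward per unit of expected service time. They proved that it loses a factor of at most $2+\Delta$, and gave an example with geometric service times in which the loss approaches $1+\Delta$. An attraction of the policy is that it never asks what a job would be worth if it were postponed.

There are two possible causes of this linear loss. Greedy may use its information badly, or the information may be insufficient. In this paper we separate the two by finding the order of the best guarantee attainable from the same information.

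### 1.1 Applications

The applications in [1] are patient scheduling, delay-sensitive packet transmission and perishable goods. In each, the value of acting now can be easier to assess than the value of acting later. A physician can estimate the benefit of operating immediately without knowing how a patient will deteriorate in the queue.

Because our policies use no forecast, their guarantees also hold when the decay is random and independent of the service times. One example is a queue of customers who abandon at unknown and arbitrarily correlated times. The benchmark is then a scheduler that knows every abandonment time in advance.

### 1.2 Literature Review

The closest work is [1] and its sequel by Master, Chan and Bambos [2]. The sequel also analyzes the policy that starts the most valuable job, with guarantee $1+2E[\max_j\sigma_j/\min_j\sigma_j]$, and an earliest-deadline policy, which is not myopic in our sense. These papers analyze particular rules, whereas we optimize over all myopic policies. With preemption and geometric service, a myopic rule is a $2$-approximation [3]. Our lower bound shows that no constant is possible for geometric service without preemption.

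With advance information, linear programming gives constant factors for closely related single-processor problems [4, 5, 6]. Xu, Ghuge and Perez-Salazar [7] obtain a constant factor against the best online policy when jobs expire independently with known distributions. A myopic policy cannot write down these programs. We do borrow two tools from this line of work: truncated mean service times [4], and their use at all time scales together with random thinning [5].

Unknown expiration times have been studied for unit-length jobs [8]. In online interval scheduling and call control [9, 10, 11], lengths vary and requests arrive over time. Our first lower bound builds on the nested-interval instances of that literature. The new difficulty is that our model has no arrivals, so the scheduler can see and start every job at time zero. We also use the classify-and-randomly-select method of [10] in Section 4.1 and the multiplicative prices of [12, 13] in Section 5.

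### 1.3 Summary of Results

The table gives the best factor achievable by a randomized myopic policy.

| Service times | Known bound for greedy [1] | Upper bound | Lower bound |
|---|---|---|---|
| Arbitrary | $2+\Delta$ | $O(\sqrt\Delta)$ (Theorem 2) | $\Omega(\sqrt\Delta)$ (Theorem 1) |
| Coefficient of variation at most $1$ | $2+\Delta$ | $6+5\ln(6+6\log_2\Delta)$ (Theorem 3) | $\Omega(\log\log\Delta)$ for fixed $N$ (Theorem 4) |
| Arbitrary, processor-dependent | left open | $O(\log(JN))$ (Theorem 5) | $\Omega(\log(J/N))$ (Theorem 1) |

The lower bounds hold for policies of unlimited computing power. The one in the second row holds already for geometric service times, and for deterministic ones.

Section 2 gives the model and the general lower bound, and Section 3 gives a matching policy. Section 4 treats moderately variable service times, and Section 5 treats processor-dependent ones. Section 6 concludes.

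## 2 Model Formulation

There are $J$ jobs and $N$ identical processors, and time is slotted, $t=0,1,2,\dots$. The service times $\sigma_j$ are independent positive integers with known distributions and finite means $\mu_j$. A job started at time $S_j$ occupies one processor in slots $S_j,\dots,S_j+\sigma_j-1$ and earns $w_j(S_j+\sigma_j)$, where $w_j\ge0$ is non-increasing. A service time is learned only by serving the job. Let
$$\bar\sigma=E[\max_j\sigma_j],\qquad \Delta=\bar\sigma/\min_j\mu_j\ \ge 1 .$$

The *value* of job $j$ at time $t$ is $r_j(t)=E[w_j(t+\sigma_j)]$. It is non-increasing in $t$. If $j$ is never started we put $S_j=\infty$ and $r_j(\infty)=0$. The time and processor at which $j$ starts are independent of $\sigma_j$, so a policy $\pi$ earns
$$V^\pi=E\sum_j r_j(S_j).$$
Let $V^*$ be the supremum of $V^\pi$ over all policies, including those that know the functions $w_j$.

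**Definition.** A policy is *myopic* if its decisions at time $t$ depend only on the service distributions, the values $r_j(t')$ for $t'\le t$, the starts and completions so far, and private random bits.

A myopic policy may idle. Processors that are free in the same slot act one after another. We will combine policies as follows: if $V^*\le\sum_i c_iV^{\pi_i}$, then choosing $\pi_i$ at time zero with probability proportional to $c_i$ gives a policy within a factor $\sum_ic_i$ of optimal.

Our upper bounds use no property of $r_j$ except that it is non-negative and non-increasing. Conditioning on the value processes therefore extends them to the random decay described in Section 1.1.

The following lemma limits how much work any policy can start.

**Lemma 1 (Capacity).** *For every policy and all reals $t,\ell\ge0$ and $u>0$,*
$$\sum_jP(t\le S_j\le t+\ell)\,E[\min(\sigma_j,u)]\le N(\ell+u),\qquad \sum_jP(S_j\le t)\,\mu_j\le N(t+\bar\sigma).$$

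**Proof.** Among the jobs that one processor starts in $[t,t+\ell]$, all but the last have total service time at most $\ell$. The last contributes at most $u$ after truncation, and at most $\max_j\sigma_j$ without it. Sum over processors and take expectations, using the independence of $S_j$ and $\sigma_j$. For the second inequality use the interval $[0,t]$. $\blacksquare$

### 2.1 A Hardness Result

We first show that a loss of order $\sqrt\Delta$ is unavoidable. In the instance below, a scheduler that serves many jobs of one group is likely to meet a long service time. It cannot tell whether the period it then loses would have been valuable.

**Theorem 1.** *Let $N,H\ge1$ be integers. For every myopic policy $\pi$ there is an instance with unit rewards and hard deadlines such that $\Delta\le4H^2$, $J\le4^HN$ and $V^*\ge(H/36)\,V^\pi$.*

**Proof.** Take a complete binary tree of depth $H$ and identify its nodes with their preorder numbers $1,\dots,m$. Write $v^+$ for the right child of an internal node $v$, so that $v^+\ge v+2$. Let $K=H+4$. Each internal node $v$ has $NH$ jobs, with service time
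$$\sigma=\begin{cases}K^{v^+}\ \text{(long)}&\text{with probability }1/(4H),\\ K^{m+1}\ \text{(fatal)}&\text{with probability }1/(4H^2),\\ K^{v}\ \text{(short)}&\text{otherwise.}\end{cases}$$
Every mean is at least $K^{m+1}/(4H^2)$, so $\Delta\le4H^2$. Also $J=NH(2^H-1)\le4^HN$.

Choose a root-to-leaf path $v_0,\dots,v_H$ uniformly at random. Let $d(v)=K^{v+1}-1$, and let $\hat v$ be the deepest node of the path that is $v$ or an ancestor of $v$. The jobs of $v$ have reward function $\mathbf 1\{t\le d(\hat v)+K^v\}$. Only a short outcome can meet this deadline, so their value is
$$P(\text{short})\cdot\mathbf 1\{t\le d(\hat v)\}.$$

*The myopic policy.* For $0\le i<H$, let stage $i$ consist of the slots $d(v_{i-1})<t\le d(v_i)$, where $d(v_{-1})=-1$. In stage $i$, only jobs in the subtree of $v_i$ have positive value, and the values seen so far are determined by $v_0,\dots,v_i$. After the last stage all values are zero.

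Fix a processor. A job of a proper descendant of $v_i$ takes longer than $d(v_i)$. The processor therefore starts at most one such job in stage $i$, and at most $H$ over all stages.

Let $L_i$ be the event that in stage $i$ the processor starts a job of $v_i$ whose outcome is long. There can be at most one such job in the stage. The event $L_i$ is independent of the turn that the path takes at $v_i$. If $L_i$ occurs and the path turns left, then every later node of the path is smaller than $v_i^+$, and the processor is busy through the last stage. The events "$L_i$ occurs and the path turns left at $v_i$" are thus disjoint, so $\sum_iP(L_i)\le2$.

Each job is long with probability $1/(4H)$. The expected number of jobs of $v_i$ started in stage $i$, summed over $i$, is therefore $4H\sum_iP(L_i)\le8H$. Averaging over the path, $E[V^\pi]\le9NH$.

*A policy that knows the path.* Give each processor $H$ jobs from every node at which the path turns right. The processor visits these nodes in order, and leaves a node after its $H$ jobs or after a long outcome.

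Suppose none of its jobs is fatal. It then spends at most $HK^u+K^{u^+}\le2K^{u^+}$ slots at node $u$. For the nodes $u$ visited before $v$, the numbers $u^+$ are distinct and at most $v$. So the processor reaches $v$ by time $4K^v$, and each job that it starts there starts by time $(H+3)K^v\le d(v)$.

An assigned job therefore earns $1$ unless one of the processor's at most $H^2$ jobs is fatal, or one of its $H$ jobs at the same node is long. These exceptions have total probability at most $1/2$. The expected number of right turns is $H/2$, so $E[V^*]\ge NH^2/4$. Some path gives the stated ratio. $\blacksquare$

## 3 An Order-Optimal Myopic Policy for Arbitrary Service Times

We now match Theorem 1. Our policy is a random choice among three: the greedy policy, a policy that starts the most valuable jobs, and a new policy based on markers. We assume $J\ge N$, since otherwise it is optimal to start every job at once.

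### 3.1 Where the Greedy Policy Loses

The greedy policy $\pi^g$ gives a free processor a waiting job that maximizes $r_j(t)/\mu_j$. Denote its expected reward by $V^g$. It competes well with any policy on the jobs which that policy starts late.

**Lemma 2 (Late Starts).** *Suppose that a policy and numbers $h_j\ge 0$ satisfy $\sum_j\mu_jP(h_j\le S_j\le t)\le cN(t+1)$ for every slot $t$. Then*
$$E\sum_jr_j(S_j)\mathbf 1\{S_j\ge h_j\}\le(1+c)V^g .$$

**Proof.** Let $S^g_j$ be the greedy start times. If processor $n$ serves job $i$ in slot $t$ under greedy, put $\rho_n(t)=r_i(S_i^g)/\mu_i$. If it is idle, put $\rho_n(t)=0$. Since values decay and no jobs arrive, $\rho_n$ is non-increasing. For all $j$, $n$ and $t$,
$$r_j(t)\le r_j(S_j^g)+\mu_j\rho_n(t).$$
Indeed, if $S_j^g\le t$ the first term suffices. Otherwise processor $n$ is busy in slot $t$ with a job that it preferred to $j$.

Let $\rho(t)=\frac1N\sum_nE[\rho_n(t)]$. Since $\sigma_i$ is independent of $S_i^g$, we have $N\sum_t\rho(t)=V^g$. The quantity in the lemma is at most
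$$V^g+\sum_t\rho(t)\sum_j\mu_jP(h_j\le S_j=t)\ \le\ V^g+cN\sum_t\rho(t).$$
The inequality follows by summation by parts, because $\rho$ is non-increasing. $\blacksquare$

Next we remove the few most valuable jobs from consideration. Let $\theta$ be the $N$-th largest of the values $r_j(0)$, and let $\beta_j=(r_j(0)-\theta)^+$. Let $\pi^v$ be the policy that gives a free processor the most valuable waiting job. Then
$$V^v\ge N\theta+\sum_j\beta_j,\qquad r_j(t)\le\min\{r_j(t),\theta\}+\beta_j. \tag{1}$$
It remains to compete with early starts, with values capped at $\theta$. If $\theta=0$ there is nothing left to earn, so assume $\theta>0$.

### 3.2 The Marker Policy

The idea is clearest when all values are $0$ or $1$. Treat each job as if its length were the $(1-1/\sqrt\Delta)$-quantile of its service time, and serve the shortest valuable job. About $\sqrt\Delta$ jobs can be served before one is likely to overrun. Meanwhile, any competing job runs past the end of the chosen one with probability at least about $1/\sqrt\Delta$. The optimum thus fits only about $\sqrt\Delta$ jobs for each of ours.

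For general values, choosing one value class at random would cost an extra logarithmic factor. Instead we run all classes together. Jobs of higher classes are started with smaller probability, and in return they can veto lower-valued jobs that might block them.

Let $t_k=2^k-1$, and let *level* $k\ge0$ consist of the slots $t_k\le t<t_{k+1}$. The *load* of job $j$ on level $k$ is
$$a_j(k)=E[\min(\sigma_j/2^k,1)],\qquad a_j(\infty)=0 .$$
It is non-increasing in $k$ and tends to zero. Let $Q=\sqrt\Delta$. The *classes* are the numbers $x=\theta2^{-i}$, $i\ge0$, with $x\ge\theta/Q$.

Under the marker policy $\pi^m$, each processor keeps its own *score* $Z$, initially $\theta$. It also keeps a *marker* $e_x\in\{0,1,\dots,\infty\}$ for each class $x$, initially $0$. By convention $e_{2\theta}=\infty$. Class $x$ is *active* while $Z\le Qx$, and its current *price* is
$$P_x=\sqrt{QxZ}.$$
A processor that is free at time $t$ repeats the following *step*, which takes no time, until it starts a job or stops.

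1. If no active class has a finite marker, stop permanently. Otherwise let $s$ be the smallest marker of an active class, and let $x$ be the largest class with marker $s$. We call $s$ the level and $x$ the class of the step.
2. Call a waiting job $j$ *eligible* if $r_j(t)\ge x$ and $P_y\,a_j(e_y)\le x$ for every class $y>x$.
3. If no job is eligible, set $e_x\leftarrow e_{2x}$. This is an *empty step*.
4. Otherwise choose an eligible job $j$ that minimizes $e(j)=\min\{k\ge s:P_x\,a_j(k)\le x\}$, and set $e_x\leftarrow e(j)$. Start $j$ with probability
$$q=\frac{P_x}{10\,Qx}=\frac1{10}\sqrt{\frac{Z}{Qx}} .$$
Whether or not $j$ starts, increase $Z$ by $\delta=P_x/Q=10qx$. This is a *trial*. A job that is not started remains waiting.

The class of a step is active, since every class above an active class is active. Hence $q\le1/10$.

The markers always satisfy $e_x\le e_{2x}$. To see this, note that $e_{2x}>s$ at a step of class $x$, and that an eligible job has $e(j)\le e_{2x}$ because $P_x\le P_{2x}$. It follows that markers never decrease, and neither do the levels of successive steps.

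Finally, $Z/Q\le x\le Z$ at a trial, so
$$Z/Q\le\delta\le Z. \tag{2}$$
Trials require $Z\le Q\theta$, so a processor makes $O(1+Q\log Q)$ of them. An empty step strictly raises one marker to the value of another. Thus every processor stops after finitely many steps.

### 3.3 A Myopic $O(\sqrt\Delta)$-Approximation

We need three properties of the marker policy, each concerning one fixed processor. The first is that earlier trials never place much load on the current level.

**Lemma 3 (Bounded Load).** *At any step of level $s$, the sum of $q\,a_j(s)$ over all earlier trials is at most $1/2$.*

**Proof.** Let the step have class $x$ and score $Z\le Qx$. Consider an earlier trial, with class $y$, job $j$, starting score $Z'$, increment $\delta'$ and probability $q'=\delta'/(10y)$.

*Case 1: $y<x$, or the trial set its marker to at most $s$.* If $y<x$, the marker of $x$ was then at most $s$, and eligibility gives $a_j(s)\le y/\sqrt{QxZ'}$. If $y\ge x$, the definition of $e(j)$ gives $a_j(s)\le y/\sqrt{QyZ'}\le y/\sqrt{QxZ'}$. In both situations,
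$$q'a_j(s)\le\frac{\delta'}{10\sqrt{QxZ'}}\le\frac{1+\sqrt2}{10\sqrt{Qx}}\Big(\sqrt{Z'+\delta'}-\sqrt{Z'}\Big).$$
The second inequality uses $\delta'\le Z'$ from (2). These terms telescope, and $Z\le Qx$, so they total at most $(1+\sqrt2)/10$.

*Case 2: $y\ge x$ and the trial set its marker above $s$.* Then $y>x$, because $e_x=s$ now. Class $y$ has made no step since that trial, because such a step would have had level above $s$. So each class $y>x$ has at most one such trial, and it has $q'\le\frac1{10}\sqrt{x/y}$. These trials contribute at most $\frac1{10}\sum_{i\ge1}2^{-i/2}=(1+\sqrt2)/10$.

The total is at most $(1+\sqrt2)/5<1/2$. $\blacksquare$

A small load means that the processor usually makes its decisions for level $k$ no later than the beginning of that level. Let $O_k$ be the event that all its steps of level at most $k$ occur by time $t_k$.

**Lemma 4 (Punctuality).** *Suppose a processor starts jobs only through trials and does not idle before it stops. Suppose also that at every step of level at most $k$, the sum of $q\,a_j(k)$ over earlier trials is at most $c$. Then $P(O_k)\ge1-c$.*

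**Proof.** Call a trial *light* if the sum of $q\,a_j(k)$ up to and including it is at most $c$. Whether a trial is light is known before its coin is tossed, and the service time of its job is independent of the past. Let $Y$ be the sum of $\min(\sigma_j/2^k,1)$ over the jobs started in light trials. Then $E[Y]\le c$, so $P(Y<1)\ge1-c$.

When $Y<1$, these jobs take at most $2^k-1$ slots in total. Every trial that precedes a step of level at most $k$ is light, so $O_k$ holds. $\blacksquare$

By Lemma 3 and the monotonicity of $a_j$, the marker policy has $P(O_k)\ge1/2$ for all $k$.

The third property is that any valuable job which the processor passes over is expensive at suitable prices. Let $Z^f$ be the processor's final score. Let $\alpha_j$ be the value that $\pi^m$ collects from job $j$ on any processor.

**Lemma 5 (Price Certificate).** *There are random numbers $p(l)\ge0$ with $\sum_lp(l)\le5QZ^f$ such that, for every job $j$ and level $k$, on the event $O_k$,*
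$$\min\{r_j(t_k),\theta\}\le\alpha_j+2\sum_{l\ge k}p(l)a_j(l)+\frac{2Z^f}{Q}. \tag{3}$$

**Proof.** Begin with $p=0$. For each trial, of class $y$ say, that sets its marker to some $e\ge1$, add to $p(e-1)$ the price of $y$ at the next trial of class $y$. If there is no next trial, add the final price of $y$. The prices at the trials sum to $Q(Z^f-\theta)$, so
$$\sum_lp(l)\le QZ^f+\sum_y\sqrt{QyZ^f}\le QZ^f+(2+\sqrt2)\sqrt{Q\theta Z^f}\le5QZ^f .$$

Let $v$ denote the left side of (3). We may assume $v>2Z^f/Q$. There is then a class $x$ with $v/2<x\le v$, and it stays active to the end. Its marker therefore ends at $\infty$. Consider the step that moves $e_x$ from at most $k$ to above $k$. On $O_k$ this step occurs at a time $t\le t_k$.

If $j$ has already started by this step, then $\alpha_j\ge r_j(t_k)$ and (3) holds. Otherwise $j$ is waiting and $r_j(t)\ge x$. It suffices to find $l\ge k$ with $p(l)a_j(l)>x$.

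*Case 1: $j$ is eligible.* The step is a trial, and it sets the marker to some $e$ with $k<e\le e(j)$. The minimality of $e(j)$ gives $P_xa_j(e-1)>x$. Since $p(e-1)\ge P_x$, we can take $l=e-1$.

*Case 2: $j$ is not eligible.* Let $y>x$ be the largest class with $P_ya_j(e_y)>x$. Then $e_y$ is finite and $e_y\ge e_{2x}>k$. In particular, class $y$ has made a step.

Its latest step was a trial. Otherwise that step set $e_y=e_{2y}$. Class $2y$ cannot have moved since, as its marker exceeds the current level. Then $P_{2y}a_j(e_{2y})>x$, contrary to the choice of $y$.

That trial added at least the current price $P_y$ to $p(e_y-1)$. Since $a_j(e_y-1)\ge a_j(e_y)$, we can take $l=e_y-1$. $\blacksquare$

We can now prove the main result.

**Theorem 2.** *For every $N$ and all service distributions and decaying rewards,*
$$V^*\le3V^g+68\sqrt\Delta\,V^v+682\sqrt\Delta\,V^m .$$
*Hence a randomized myopic policy is within a factor $3+750\sqrt\Delta$ of optimal.*

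**Proof.** Fix any policy, with start times $S_j$. By Lemma 1, the hypothesis of Lemma 2 holds with $h_j=\bar\sigma$ and $c=2$. Starts at or after time $\bar\sigma$ therefore earn at most $3V^g$.

Let $\xi_{jk}$ be the probability that $S_j<\bar\sigma$ and $S_j$ lies in level $k$. Then
$$\sum_k\xi_{jk}\le1,\qquad\sum_j\sum_{k\le l}\xi_{jk}a_j(l)\le3N,\qquad\sum_{j,k}\xi_{jk}\le2N\Delta. \tag{4}$$
The second inequality is Lemma 1 with $t=0$, $\ell=2^{l+1}$ and $u=2^l$. The third follows from the second part of Lemma 1 with $t=\bar\sigma$.

Let $W$ be the expected sum of the final scores of the $N$ processors. A trial raises a score by $10qx$ and earns at least $qx$ in expectation, so $W\le N\theta+10V^m$.

Take expectations in (3), using $P(O_k)\ge1/2$ and the non-negativity of the right side. Average over the processors, multiply by $\xi_{jk}$, and sum. By (4),
$$\frac12\sum_{j,k}\xi_{jk}\min\{r_j(t_k),\theta\}\le V^m+30\,QW+\frac{4\Delta}{Q}W=V^m+34\sqrt\Delta\,W .$$
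By (1), starts before time $\bar\sigma$ thus earn at most
$$\sum_j\beta_j+2V^m+68\sqrt\Delta\,(N\theta+10V^m)\le68\sqrt\Delta\,V^v+682\sqrt\Delta\,V^m .$$
Adding the two bounds completes the proof. $\blacksquare$

## 4 Special Cases

The instance of Theorem 1 uses highly variable service times. For the geometric and deterministic service times in the examples of [1], the best myopic guarantee is far smaller, although still unbounded.

### 4.1 Moderately Variable Service Times

Assume in this subsection that $\mathrm{Var}(\sigma_j)\le\mu_j^2$ for all $j$. This includes geometric and deterministic service times. Then $E[\min(\sigma_j,\mu_j)]=\mu_j-\frac12E|\sigma_j-\mu_j|\ge\mu_j/2$. By concavity and monotonicity in $u$,
$$E[\min(\sigma_j,u)]\ge\tfrac12\min(\mu_j,u)\qquad(u\ge0). \tag{5}$$

The *reserve policy* with reserve $x$ gives a free processor the waiting job of smallest mean among those with $r_j(t)\ge x$. If there is no such job, the processor idles. Let $C(x)$ be the expected number of jobs that this policy starts.

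**Lemma 6 (Counting Jobs Above a Reserve).** *Under any policy, the expected number of jobs with $r_j(S_j)\ge x$ is at most $5C(x)$.*

**Proof.** Run the two policies on independent copies of the service times, and condition on the run of the reserve policy. Fix one of its processors, $n$.

Suppose the other policy starts $j$ at a time $t$ with $r_j(t)\ge x$, while the reserve policy never starts $j$. Then in slot $t$ processor $n$ is serving some job $i$ with $\mu_i\le\mu_j$. Apply Lemma 1 with $u=\mu_i$ to the service interval of $i$, and use (5). The conditional expected number of such $j$ in this interval is at most $2N(\sigma_i+\mu_i)/\mu_i$.

Now take expectations over the reserve run. The expected number of such $j$ is at most $4N$ times the expected number of jobs on processor $n$. Averaging over $n$ gives $4C(x)$. Jobs that the reserve policy does start account for at most another $C(x)$. $\blacksquare$

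Let $\Lambda=\max_j\mu_j/\min_j\mu_j$, so that $\Lambda\le\Delta$, and let $M=6(1+\log_2\Lambda)$. Let $\pi^r$ be the reserve policy whose reserve is drawn from $[\theta/M,\theta]$ with density $1/(x\ln M)$.

**Theorem 3.** *If $\mathrm{Var}(\sigma_j)\le\mu_j^2$ for all $j$, then $V^*\le5V^g+V^v+5(\ln M)V^r$. Hence a randomized myopic policy is within a factor $6+5\ln(6+6\log_2\Lambda)$ of optimal.*

**Proof.** Fix any policy. By (5) and Lemma 1,
$$\sum_j\mu_jP(\mu_j\le S_j\le t)\le2\sum_jP(S_j\le t)E[\min(\sigma_j,t)]\le4Nt .$$
By Lemma 2, starts with $S_j\ge\mu_j$ earn at most $5V^g$.

Consider the jobs with $\mu_j\in[u,2u)$. By Lemma 1 and (5), the expected number of them started by time $2u$ is at most $3Nu/(u/2)=6N$. At most $1+\log_2\Lambda$ such ranges cover all the means. So the expected number of starts with $S_j<\mu_j$ is at most $NM$. By (1) and Lemma 6, these starts earn at most
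$$\sum_j\beta_j+NM\cdot\frac\theta M+\int_{\theta/M}^{\theta}5C(x)\,dx\ \le\ V^v+5(\ln M)V^r .$$
The last inequality holds because the policy with reserve $x$ earns at least $xC(x)$. $\blacksquare$

For instance, the factor is below $31$ when $\Lambda=10^6$. The next example shows that randomization cannot be dropped from Theorem 3.

**Example 1 (Deterministic Policies).** Let $N=1$. One job has service time $B^2$ and value $B$, and $B^2$ jobs have service time $1$ and value $1$. Thus $\Delta=B^2$. If a deterministic myopic policy starts the long job at time $0$, let all values vanish at time $B^2$. The policy earns $B$, while $V^*\ge B^2$. If it does anything else, let all values vanish at time $1$. It earns at most $1$, while $V^*=B$. Either way it loses a factor of at least $\sqrt\Delta$.

### 4.2 Geometric and Deterministic Service Times

We now show that the double logarithm is necessary. Geometric service presents an extra obstacle. It smooths the value functions, so a myopic policy can detect the onset of a drop and start the job before the drop is complete. The construction below reveals its secrets slowly enough to make this warning of little use.

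**Labels.** Take a complete binary tree of height $H\ge1$. Let $h(u)$ be the height of node $u$, with leaves at height $0$. Call the right children *marked*, and let $\lambda=3/2$. Give each marked node $v$ an independent label $I_v\in\{0,1,\dots\}\cup\{\infty\}$ with
$$P(I_v=\infty)=\tfrac12,\qquad P(i\le I_v<\infty)=\tfrac12\lambda^{-i}\quad(i\ge0).$$
A node is *intact* if no marked node on its path from the root, itself included, has label $\infty$. An intact node of height $h$ has, in expectation, $\lambda^h$ intact leaves in its subtree.

**Rounds.** Give each node, in preorder, a block of $H+1$ consecutive rounds, with positions $0,\dots,H$. Number all the rounds $0,\dots,m-1$, where $m=(H+1)(2^{H+1}-1)$. Let $c(u)$ be the last round belonging to the subtree of $u$. Position $i$ of the block of a marked node $v$ reveals whether $I_v\ge i$. Let $\mathcal F_k$ be the information revealed in rounds $0,\dots,k$.

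For a marked node $u$, list the marked nodes on its path to the root as $u=u_0,u_1,u_2,\dots$. If $I_{u_i}\ge i$, then $u$ is *cancelled* at position $i$ of the block of $u_i$. Node $u$ is *live* in round $k$ if it has not been cancelled in an earlier round. The case $i=0$ shows that $u$ is never live after the first round of its own block.

**Lemma 7 (Opportunity Cost).** *If $u$ is live in round $k$, then given $\mathcal F_k$, the expected number of intact leaves $\ell$ with $k<c(\ell)\le c(u)$ is at least $\lambda^{h(u)}/3$.*

**Proof.** Take the largest $i$ for which the block of $u_i$ ends in round $k$ or later. The higher marked ancestors finished their blocks without cancelling $u$, so their labels are finite. Nothing has been revealed about labels strictly below $u_i$.

Since $u$ is live, $\mathcal F_k$ either shows that $I_{u_i}$ is finite, or shows only that $I_{u_i}\ge l$ for some $l\le i$. Hence $u_i$ is intact with conditional probability at least $\frac12\lambda^{-i}$.

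If $i=0$, the leaves in the subtree of $u$ contribute at least $\frac12\lambda^{h(u)}$. If $i\ge1$, let $z$ be the left sibling of $u_{i-1}$. It is reached from $u_i$ through unmarked nodes, so it is intact whenever $u_i$ is. Its height is at least $h(u)+i-1$, and its leaves satisfy $k<c(\ell)\le c(u)$. They contribute at least $\frac12\lambda^{-i}\lambda^{h(u)+i-1}=\lambda^{h(u)}/3$. $\blacksquare$

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every $N$, every $D$ sufficiently large in terms of $N$, and every myopic policy $\pi$, some instance with geometric service times has $\Delta\le D$ and $V^*\ge c_0(\log\log D)\,V^\pi$. The same holds with deterministic service times.*

**Proof.** Let $K=8m3^H$, $\eta=1/(m2^H)$ and $T_k=K^k-1$. Round $k$ consists of the slots $T_k\le t<T_{k+1}$. Each marked node $u$ has $N$ jobs, with mean $\mu_u=2K^{c(u)}$ and value
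$$r_u(T_k)=\lambda^{h(u)}\mathbf 1\{u\text{ is live in round }k\}+\eta(m-k),\qquad k=0,\dots,m.$$
The value is linear between these times and zero after $T_m$. The values seen up to any slot of round $k$ are determined by $\mathcal F_k$.

*The values come from valid rewards.* For deterministic service, take $w_u(t)=r_u((t-\mu_u)^+)$. For geometric service, note that in each round $r_u$ drops by between $\eta$ and $\lambda^H+\eta\le K\eta$. Each round is $K$ times as long as the previous one, so $r_u$ is convex. Therefore
$$w_u(t+1)=r_u(t+1)+\mu_u\big(r_u(t)-r_u(t+1)\big)$$
is non-negative and non-increasing. With $\gamma=1-1/\mu_u$,
$$E[w_u(t+\sigma_u)]=\sum_{i\ge1}\big(\gamma^{i-1}r_u(t+i-1)-\gamma^{i}r_u(t+i)\big)=r_u(t).$$

*The myopic policy.* Say that a job *covers* leaf $\ell$ if it is in service in slot $T_{c(\ell)}$. Each leaf is covered by at most $N$ jobs. Suppose a job of $u$ starts in a round $k$ in which $u$ is live. With probability at least $1/2$ its service time exceeds $T_{c(u)}$, independently of the labels and the past. It then covers every leaf with $k<c(\ell)\le c(u)$.

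The history of the policy gives no information about the labels beyond $\mathcal F_k$. By Lemma 7, the job covers at least $\lambda^{h(u)}/6$ intact leaves in conditional expectation. The expected number of intact leaves is $\lambda^H$, so the terms $\lambda^{h(u)}$ contribute at most $6N\lambda^H$ to the expected reward. There are fewer than $2^HN$ jobs, so the terms in $\eta$ contribute at most $N$. Thus $E[V^\pi]\le7N\lambda^H$.

*A policy that knows the labels.* Call a marked node $u$ *good* if $I_u=\infty$ and $I_{u_i}<i$ for each of its marked ancestors $u_i$, $i\ge1$. No good node is an ancestor of another. Let each processor serve one job of every good node, in preorder.

A good node $u$ is live in the first round $b$ of its block. The good nodes $u'$ before it have distinct values $c(u')<b$, so their means sum to at most $4K^{b-1}\le K^b/2$. By Markov's inequality, with probability at least $1/2$ the job of $u$ starts by time $T_b$, when its value is at least $\lambda^{h(u)}$.

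Let $\varphi=\prod_{i\ge1}(1-\lambda^{-i})>0$. Since $P(I_v<i)=\frac12(1-\lambda^{-i})$, the probability that $u$ is good is at least $\varphi/2$ times the probability that its parent is intact. The expected number of intact nodes of height $h+1$ is $\lambda^{H-h-1}$. Hence
$$E[V^*]\ge\frac N2\sum_{h=0}^{H-1}\frac\varphi2\,\lambda^{H-h-1}\lambda^h=\frac{\varphi}{6}NH\lambda^H .$$

Some choice of labels therefore gives $V^*\ge(\varphi H/42)V^\pi$. Finally, $\Delta\le J\Lambda\le N2^HK^m$ and $\log\log(2^HK^m)=O(H)$. For large $D$ we may thus take $H$ proportional to $\log\log D$. $\blacksquare$

## 5 Processor-Dependent Service Times

Chan and Bambos ask how to handle service times that depend on the processor. Let job $j$ take time $\sigma_{jn}$ on processor $n$, independently across jobs, and define $r_{jn}(t)$ and $a_{jn}(k)$ from $\sigma_{jn}$ as before. A slow processor can now waste a job that a fast one would serve well. We therefore put prices on jobs as well as on levels.

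Let $R=\max_{j,n}r_{jn}(0)$, so that $R\le V^*$, and assume $R>0$. Call level $k$ a *checkpoint* of processor $n$ if
$$\lfloor Ja_{jn}(k)\rfloor>\lfloor Ja_{jn}(k+1)\rfloor\quad\text{for some }j.$$
Each processor has between $1$ and $J^2$ checkpoints. Let $k_n$ be the level following its last checkpoint. Put $L=\log_2(1200NJ^4)$ and $q=1/(4L)$.

Initially each job has price $b_j=R/(20J)$. Processor $n$ has price $p_n(k)=R/(20NJ^2)$ on each checkpoint, price $0$ on the other levels, and current level $s_n=0$. When it is free at time $t$, it repeats the following step until it starts a job or stops.

1. Look for a waiting job $j$ with
$$r_{jn}(t)>2b_j+\sum_{k\ge s_n}p_n(k)a_{jn}(k). \tag{6}$$
2. If there is one, make a trial of value $r_{jn}(t)$. Set $b_j\leftarrow r_{jn}(t)$, multiply $p_n(k)$ by $1+a_{jn}(k)$ for each $k\ge s_n$, and start $j$ with probability $q$.
3. If there is none, stop permanently when $s_n=k_n$, and otherwise increase $s_n$ by one.

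**Theorem 5.** *This myopic policy is within a factor $80\log_2(1200NJ^4)$ of optimal, for arbitrary processor-dependent service distributions.*

**Proof.** Each trial of job $j$ at least doubles $b_j$, which never exceeds $R$. So $j$ has at most $B=\log_2(20J)$ trials, and their values sum to at most $2R$. In particular, $j$ is ever started with probability at most $qB\le1/4$.

By (6), a trial raises the sum of all level prices by at most its value. This sum thus stays below $3JR$. Since $1+a\ge2^a$ on $[0,1]$, the trials of processor $n$ at levels up to a checkpoint $k$ satisfy
$$\sum a_{jn}(k)\le\log_2(60NJ^3).$$
For any other level $k$, each load $a_{jn}(k)$ exceeds the load on the next checkpoint by at most $1/J$. If there is no next checkpoint, the load itself is at most $1/J$. There are at most $JB$ trials, so for every $k$ the sum is at most $\log_2(60NJ^3)+B=L$. Lemma 4 therefore applies with $c=qL=1/4$.

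Fix $j$, $n$ and $k$. With probability at least $1/2$, job $j$ is never started and processor $n$ makes its last step of level $\min(k,k_n)$ by time $t_k$. At that step (6) fails for $j$. Prices only increase, so in terms of the final prices,
$$\tfrac12r_{jn}(t_k)\le2E[b_j]+\sum_{l\ge k}E[p_n(l)]\,a_{jn}(l).$$

Multiply by the probability that a given policy starts $j$ on processor $n$ in level $k$, and sum. The proof of Lemma 1 applies to each processor separately, and gives the second bound of (4) with $3$ in place of $3N$. Let $F$ be the expected total value of all trials. Then
$$\tfrac12V^*\le2E\sum_jb_j+3E\sum_{n,l}p_n(l)\le5\Big(\frac R{20}+F\Big)\le\tfrac14V^*+5F .$$
Our policy earns $qF$, which is at least $V^*/(80L)$. $\blacksquare$

On instances with at most $J$ jobs, Theorem 1 gives a lower bound of order $\log(J/N)$ even for identical processors. The best myopic guarantee is therefore $\Theta(\log J)$ when $J\ge N^2$.

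## 6 Conclusion

The linear loss of the greedy policy is not forced by its ignorance of future decay. With the same information and randomization, the best possible loss on identical processors is of order $\sqrt\Delta$ in general. For geometric service on a fixed number of processors it is of order $\log\log\Delta$. A constant guarantee is impossible in either setting without some further knowledge of the decay.

Several questions remain. We have not optimized the constants, and the bound of Theorem 2 improves on $2+\Delta$ only for very large $\Delta$. We have not determined the best guarantee for deterministic myopic policies as a function of $N$. Finally, all our upper bounds use the fact that every job is present at time zero, so they do not address arrivals.
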